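# Smoothed Functional Learning of Convex Risks: The Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning in $d$ dimensions when the risk is convex but the individual losses are only bounded, so that sample gradients cannot be used. Exhaustive search finds an $\varepsilon$-optimal parameter with probability $1-\delta$ from $\tilde O((d+\log(1/\delta))/\varepsilon^2)$ samples. The known polynomial-time methods lose a factor $d^2$ against this rate. We show that the rate cannot be attained with polynomially many loss evaluations, and that the worst-case loss is a factor $d$, up to logarithms. We give a polynomial-time smoothed functional algorithm that uses $\tilde O(d(d+\log(1/\delta))/\varepsilon^2)$ samples. For $\varepsilon\le d^{-1/2}$, we prove that every efficient learner needs $\tilde\Omega(d\log(1/\delta)/\varepsilon^2)$ samples. The bounds match when $\delta\le e^{-d}$.

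## I. Introduction

Stochastic gradient methods are the usual means of minimizing a risk $J(\theta)=E_\xi[h(\theta,\xi)]$. They require the sample gradient to be unbiased for $\nabla J$, which can fail in the simplest problems. A seller who posts a price $\theta$ to a buyer with value $\xi$, uniform on $[0,1]$, has loss $h=1-\theta\,1\{\xi\ge\theta\}$. The risk is convex with derivative $2\theta-1$, while the sample derivative has mean $\theta-1$.

The problem that we study is the following. The risk is convex on a convex body in $\mathbb R^d$, and nothing is assumed of the losses except that they lie in $[0,1]$. Empirical risk minimization over a fine net is $\varepsilon$-optimal with probability $1-\delta$, given

$$\tilde O\big((d+\log(1/\delta))/\varepsilon^2\big)\tag{1}$$

samples. However, it evaluates the losses at exponentially many points. How many samples does a polynomial-time learner need?

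One known approach treats the empirical risk as a perturbed convex function. Belloni et al. [4] minimize such a function in polynomial time if the perturbation is at most $\varepsilon/d$. Together with uniform convergence on a grid, this gives $\tilde O(d^2(d+\log(1/\delta))/\varepsilon^2)$ samples. Risteski and Li [5] showed that this tolerance is essentially optimal for $\varepsilon\le d^{-1/2}$, and [6] has an analogous theory for nonconvex risks. These lower bounds concern a single adversarial function. They do not apply to a learner that can inspect independent samples separately.

A second approach spends one sample on each evaluation, as in bandit convex optimization. The second-order methods of [7], [8] give, at best, $\tilde O(d^3/\varepsilon^2)$ samples at constant confidence. Recent lower bounds [9] exclude the regret $\tilde O(d\sqrt n)$ that would bring this down to $d^2/\varepsilon^2$. First-order smoothing [10] has an $\varepsilon^{-4}$ dependence, and the faster two-point methods [11] need Lipschitz sample losses.

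To our knowledge, it has remained open whether any loss against (1) is necessary. A similar question is familiar in heavy-tailed statistics. There, rates that are additive in $d$ and $\log(1/\delta)$ exist for mean estimation [12] and are attainable efficiently [13], while [14] gives evidence of a computational obstacle for covariance estimation.

In this paper, we show that a loss is necessary and determine its worst-case size. For $\delta=e^{-d}$ and inverse-polynomial $\varepsilon\le d^{-1/2}$, the sample requirements on the unit ball are as follows.

| Learner | Samples | Source |
|---|---|---|
| Unlimited evaluations | $\tilde O(d/\varepsilon^2)$ | (1) |
| Polynomial time | $\tilde\Theta(d^2/\varepsilon^2)$ | Theorems 1 and 2 |
| Polynomial time, seeing only the empirical risk | $\tilde\Theta(d^3/\varepsilon^2)$ | [4] and Theorem 3 |

Our upper bound saves a factor $d$ at every confidence level. For constant $\delta$, we do not prove it optimal.

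The algorithm builds on the idea behind Bhatnagar's SF Reinforce [1]. The smoothed functional (SF) estimate [2] obtains a gradient from the objective itself, measured at a Gaussian perturbation of the parameter, so that gradient and expectation never have to be interchanged. We use this estimate and its Hessian version [3], but we hold the sample fixed and average over many perturbations. The resulting estimates have dimension-free norm, however irregular the loss.

The update is a Gaussian Newton step of the kind used in [7], [8], with an added term that widens the perturbation in directions where the estimates are large. This term gives failure probability $e^{-d}$ with no extra samples. It adapts the second-order correction of [15], and is related to the increasing learning rates of [16].

## II. The Basic Learning Setting

### A. The Learning Problem

Let $|\cdot|$ be the Euclidean norm. Let $C\subset\mathbb R^d$ be a convex body that contains the unit ball and lies in the ball of radius $R$. We assume that its gauge $\pi(\theta)=\inf\{t>0:\theta\in tC\}$ can be evaluated. Note that $|\theta|/R\le\pi(\theta)\le|\theta|$.

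**Assumption 1.** The loss $h(\theta,\xi)$ is jointly measurable and takes values in $[0,1]$. The risk $J(\theta)=E_\xi[h(\theta,\xi)]$ is convex on $C$.

A learner has i.i.d. samples $\xi_1,\ldots,\xi_n$. It knows neither $h$ nor the law of $\xi$, and it may evaluate $h(\theta,\xi_i)$ for adaptively chosen $\theta\in C$ and $i$. Let $J^*=\inf_C J$. An *$(\varepsilon,\delta)$-learner* outputs $\hat\theta\in C$ with $P(J(\hat\theta)>J^*+\varepsilon)\le\delta$ whenever Assumption 1 holds. Time is counted in evaluations and arithmetic operations. The tilde notation hides powers of $\log(dR/\varepsilon)$, and $K$ denotes an absolute constant that may change between occurrences.

To see (1), let $\theta^*$ be $\varepsilon$-optimal. The set $(1-\varepsilon)\theta^*+\varepsilon C$ consists of $2\varepsilon$-optimal points and contains a ball of radius $\varepsilon$. It therefore meets an $\varepsilon$-net of $C$, which may be taken to have at most $(3R/\varepsilon)^d$ points. Hoeffding's inequality and a union bound give (1).

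### B. Smoothed Functionals

Let $\Delta\sim N(0,I_d)$. For a function $\psi$ with $E\psi(\Delta)^2<\infty$, define

$$g[\psi]=E[\Delta\,\psi(\Delta)],\qquad H[\psi]=E[(\Delta\Delta^T-I)\,\psi(\Delta)].$$

Write $\|(g,H)\|^2=|g|^2+\|H\|_F^2$. The variables $\Delta_i$, $\Delta_i\Delta_j$ $(i<j)$ and $(\Delta_i^2-1)/\sqrt2$ are orthonormal. Bessel's inequality thus gives

$$\|(g[\psi],H[\psi])\|^2\le2E\psi(\Delta)^2.\tag{2}$$

No continuity of $\psi$ is involved.

## III. The SF Newton Algorithm

Fix $\varepsilon\in(0,1/4]$. Since perturbed parameters can leave $C$, we extend the loss by the gauge construction of [8]:

$$p(\theta)=\max\Big(1,\frac{\pi(\theta)}{1-\varepsilon}\Big),\qquad \bar h(\theta,\xi)=p(\theta)\,h\Big(\frac{\theta}{p(\theta)},\xi\Big)+\frac{p(\theta)-1}{\varepsilon}.$$

Let $\bar J(\theta)=E_\xi[\bar h(\theta,\xi)]$.

**Assumption 2.** For a sufficiently small absolute constant $c>0$, the parameters are

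$$L=\log\frac{dR}{c\varepsilon},\quad\lambda=\frac{c}{dL^2},\quad\eta=c\varepsilon,\quad\beta=2\eta\lambda,\quad\gamma=\frac{c\varepsilon^4}{R^4},$$

$$n_0=\Big\lceil\frac{dL}{\beta\varepsilon}\Big\rceil,\qquad n_1=\Big\lceil\frac{40dL}{\beta\gamma^2}\Big\rceil+1.$$

The constants $K$ below do not depend on $c$.

The algorithm maintains $\theta\in\mathbb R^d$ and an invertible matrix $A$, starting from $\theta=0$ and $A=RI$. The perturbed parameter is $\theta+A\Delta$. Let

$$W(z)=p(\theta+Az)-1,\qquad S=1+|\theta|+\|A\|_F,\qquad m=E[W(\Delta)]/S.$$

Each step has three parts.

1. Compute an estimate $\hat m$ of $m$. If $\hat m>2\gamma$, this is a *boundary step*, with $\psi=\gamma W/S$, and no sample is used. Otherwise it is a *data step*: record the point $x=\theta/p(\theta)\in C$, take a fresh sample $\xi$, and put $\psi(z)=\bar h(\theta+Az,\xi)$.
2. Compute estimates $\hat g$ and $\hat H$ (symmetric) of $g[\psi]$ and $H[\psi]$, by evaluating $\psi$ at independent copies of $\Delta$.
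3. Update

$$P=I+\beta\hat H-6\beta\eta\,(\hat g\hat g^T+\hat H^2),\qquad\theta'=\theta-\eta AP^{-1}\hat g,\qquad A'=AP^{-1/2}.\tag{3}$$

Any $B$ with $BB^T=P^{-1}$ may replace $P^{-1/2}$. The last term of $P$ is the widening term.

A *run* ends after $n_0$ data steps and outputs the average of the recorded points. It is abandoned, with output $0$, if it reaches $n_1$ boundary steps or if $P$ is not positive definite.

We call a step *accurate* if

$$|\hat m-m|\le\gamma,\qquad\|(\hat g-g[\psi],\hat H-H[\psi])\|\le\lambda\gamma^2/32.$$

All estimates are entrywise medians of means. Recall that, for a variable of variance $\sigma^2$, this method has error at most $t$ with probability $1-\tau$ after $K(1+\sigma^2/t^2)\log(2/\tau)$ draws.

## IV. Convergence Analysis

We first record the properties of the extension.

**Lemma 1.** The function $\bar J$ is convex and $(3/\varepsilon)$-Lipschitz on $\mathbb R^d$. It equals $J$ on $(1-\varepsilon)C$, and $\bar J(\theta)\ge J(\theta/p(\theta))$.

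*Proof.* The function $(\theta,t)\mapsto tJ(\theta/t)+(t-1)/\varepsilon$ is jointly convex on $\{t>0,\ t\ge\pi(\theta)\}$. Its value at $t=(1-\varepsilon)p(\theta)$ is at most $(p(\theta)-1)/\varepsilon$, and its value at $t=p(\theta)$ is at least this. It is therefore nondecreasing in $t\ge p(\theta)$. Thus $\bar J(\theta)$ is its minimum over $t\ge p(\theta)$, which is convex in $\theta$.

Further, $0\le\bar J(\theta)\le(1+1/\varepsilon)(1+|\theta|/(1-\varepsilon))$. A convex function with this growth is Lipschitz with constant $(1+1/\varepsilon)/(1-\varepsilon)\le3/\varepsilon$. The remaining claims are immediate. ∎

Let $\bar\psi(z)=\bar J(\theta+Az)$ in a data step, and $\bar\psi=\psi$ in a boundary step.

**Lemma 2.** Suppose $|\hat m-m|\le\gamma$. Then $\bar\psi$ is convex and $(24R/\varepsilon)$-Lipschitz. In a data step, $E\psi(\Delta)^2\le9$ for every $\xi$. In a boundary step, $E\psi(\Delta)^2\le4\gamma^2$ and $E\psi(\Delta)\ge\gamma^2$.

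*Proof.* The function $W$ is convex and $2S$-Lipschitz, and $0\le W(z)\le2|\theta+Az|$. Hence $EW^2\le4S^2$. In a boundary step $m\ge\gamma$, and the claims follow.

In a data step, $EW\le3\gamma S\le S/(6R)$. On the other hand,

$$E|\theta+A\Delta|\ge\max(|\theta|,\|A\|_F/2)\ge(S-1)/3,$$

so that $EW\ge(S-1)/(3R)-1$. These two bounds give $S\le8R$, and Lemma 1 yields the Lipschitz constant. Moreover,

$$(EW^2)^2\le EW\cdot EW^3\le K\gamma R^4\le\varepsilon^4.$$

Since $0\le\psi\le1+2W/\varepsilon$, we obtain $E\psi^2\le9$. ∎

The proof also shows that $W(\Delta)/S$ has variance at most $K$, and that $E\psi^4\le K(R/\varepsilon)^4$ when $|\hat m-m|\le\gamma$. Hence $\mathrm{poly}(d,R,1/\varepsilon)$ evaluations make a step accurate except with conditional probability $e^{-d}/(2(n_0+n_1))$. We use this many.

The next result says that the smoothed functionals of a convex function define a quadratic lower bound on it. Bounds of this type appear in [7], [8]. We give a direct proof.

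**Proposition 1.** Let $\psi$ be convex and $G$-Lipschitz, with $g=g[\psi]$ and $H=H[\psi]$. If $0<\lambda\le1/d$ and $\lambda|u|\le1$, then

$$g^Tu+\lambda u^THu-2\,\mathrm{tr}H\le\psi(u)-E\psi(\Delta)+\frac{KG}{\lambda}\exp\Big(-\frac1{16(\lambda+\lambda^2|u|^2)}\Big).$$

*Proof.* By convolving with a narrow Gaussian and passing to the limit, we may assume that $\psi$ is smooth with bounded Hessian. Gaussian integration by parts gives $g=E\nabla\psi$, $H=E\nabla^2\psi$ and $E[\Delta^T\nabla\psi]=\mathrm{tr}H$. Define

$$\rho_u(z)=\psi(u)-\psi(z)-\nabla\psi(z)^T(u-z)\in[0,\,2G|u-z|].$$

Then

$$E\rho_u=\psi(u)-E\psi-g^Tu+\mathrm{tr}H,\qquad E\rho_0\le\mathrm{tr}H,\tag{4}$$

where the inequality uses $\psi(0)\le E\psi$.

Put $a=u^T\Delta$ and $b=|\Delta|^2-d$. Since $\nabla\rho_u(z)=\nabla^2\psi(z)(z-u)$, another integration by parts gives

$$E[\rho_u(a+b)]=E[(u+\Delta)^T\nabla\rho_u]=E[\Delta^T\nabla^2\psi\,\Delta]-u^THu.$$

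The same identity at $u=0$ reads $E[\rho_0b]=E[\Delta^T\nabla^2\psi\,\Delta]$. Hence $u^THu=E[\rho_0b]-E[\rho_u(a+b)]$, and so

$$\lambda u^THu\le E\rho_0+E\rho_u+E\big[\rho_0\lambda b\,1\{\lambda b>1\}\big]+E\big[\rho_u\lambda|a+b|\,1\{\lambda(a+b)<-1\}\big].\tag{5}$$

Direct computation gives $Ee^{b/4}\le e^{d/8}$ and $Ee^{-t(a+b)}\le e^{t^2(d+|u|^2/2)}$ for $t\ge0$. By Chernoff's bound, both events in (5) have probability at most $\exp(-1/(8(\lambda+\lambda^2|u|^2)))$.

The $L^4$ norms of $\rho_0$ and $\rho_u$ are at most $KG/\lambda$. Those of $\lambda b$ and $\lambda(a+b)$ are at most $K$. The claim follows from (4), (5) and Hölder's inequality. ∎

We now construct a Lyapunov function. Fix $\theta^*\in C$ with $J(\theta^*)\le J^*+\varepsilon$, and let $\theta^\circ=(1-2\varepsilon)\theta^*$. For the current $(\theta,A)$, define

$$u=A^{-1}(\theta^\circ-\theta),\qquad M=uu^T+\frac{\varepsilon^2}{d}A^{-1}A^{-T},\qquad\Phi=\lambda\,\mathrm{tr}M+2\log\det\frac{dAA^T}{\lambda\varepsilon^2}.$$

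**Lemma 3.** We have $\Phi\ge\lambda\,\mathrm{tr}M/4$, and initially $\Phi\le10dL$. Further, there is a random point $y$ with mean $\theta^\circ$ and covariance $(\varepsilon^2/d)I$ such that, surely,

$$y\in(1-\varepsilon)C,\qquad J(y)\le J^*+3\varepsilon,\qquad|u_y|^2\le2\,\mathrm{tr}M,$$

where $u_y=A^{-1}(y-\theta)$. It satisfies $Eu_y=u$ and $Eu_yu_y^T=M$.

*Proof.* Let $AA^T$ have eigenvalues $\sigma_i^2$ and orthonormal eigenvectors $v_i$, and put $s_i=\lambda\varepsilon^2/(d\sigma_i^2)$. Then

$$\Phi=\lambda|u|^2+\sum_i(s_i-2\log s_i).$$

The first claim follows from $s-2\log s\ge s/4$. Initially $|u|\le1$, so that $\Phi\le2+2d\log(dR^2/(\lambda\varepsilon^2))\le10dL$.

Take $y=\theta^\circ+(\varepsilon/\sqrt d)\sum_i\pm v_i$ with independent uniform signs. Then $y=(1-2\varepsilon)\theta^*+2\varepsilon z$ with $|z|=1/2$, which gives the first two properties. For every choice of signs, $|A^{-1}(y-\theta^\circ)|^2=\mathrm{tr}M-|u|^2$, which gives the third. The moments are immediate. ∎

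Consider the linear form

$$q(g,H)=g^Tu+\lambda\,\mathrm{tr}(HM)-2\,\mathrm{tr}H.$$

If $\lambda^2\mathrm{tr}M\le1$, then $|u|$, $\lambda\,\mathrm{tr}M$ and $\sqrt d$ are all at most $1/\lambda$. In that case,

$$|q(g,H)|\le(4/\lambda)\|(g,H)\|.\tag{6}$$

The following pathwise bound is where the widening term is used. Primes denote values after the update (3).

**Lemma 4.** Let $V=\|(\hat g,\hat H)\|^2$ and $\hat q=q(\hat g,\hat H)$. If $\lambda^2\mathrm{tr}M\le1$ and $\eta\sqrt V\le1/16$, then $P\succeq I/2$ and

$$\Phi'-\Phi\le\log(1+\beta\hat q)+53\beta\eta V.$$

*Proof.* We have $\|P-I\|_F\le\beta\sqrt V+6\beta\eta V\le2\beta\sqrt V\le1/4$. From (3),

$$|u_y'|^2=u_y^TPu_y+2\eta\,\hat g^Tu_y+\eta^2\hat g^TP^{-1}\hat g.$$

Let $N=\mathrm{tr}((\hat g\hat g^T+\hat H^2)M)$. Averaging over $y$ and multiplying by $\lambda$ gives

$$\lambda\,\mathrm{tr}M'-\lambda\,\mathrm{tr}M\le\beta\big(\hat g^Tu+\lambda\,\mathrm{tr}(\hat HM)\big)-3\beta^2N+\beta\eta V.$$

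The determinant term of $\Phi$ changes by

$$-2\log\det P\le-2\,\mathrm{tr}(P-I)+2\|P-I\|_F^2\le-2\beta\,\mathrm{tr}\hat H+28\beta\eta V.$$

Next, observe that

$$(\hat g^Tu)^2\le\hat g^TM\hat g,\qquad\lambda^2(\mathrm{tr}(\hat HM))^2\le\lambda^2\,\mathrm{tr}M\;\mathrm{tr}(\hat H^2M)\le\mathrm{tr}(\hat H^2M),\qquad(\mathrm{tr}\hat H)^2\le dV.$$

Hence $\hat q^2\le3N+12dV$. Since $\lambda d\le1$, it follows that $-3\beta^2N\le-\beta^2\hat q^2+24\beta\eta V$. Adding the bounds,

$$\Phi'-\Phi\le\beta\hat q-\beta^2\hat q^2+53\beta\eta V.$$

By (6), $|\beta\hat q|\le8\eta\sqrt V\le1/2$. The claim follows from $t-t^2\le\log(1+t)$ for $|t|\le1/2$. ∎

Let $\mathcal F_k$ be the history before step $k$, and let $\Phi_k$ be the value of $\Phi$ at that time. Put $D_k=J(x_k)-J^*-4\varepsilon$ in a data step with recorded point $x_k$, and $D_k=\gamma^2/2$ in a boundary step.

**Lemma 5.** On $\{\Phi_k\le20dL\}$,

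$$E\big[\exp(\Phi_{k+1}-\Phi_k+\beta D_k)\,1\{\text{step }k\text{ is accurate}\}\mid\mathcal F_k\big]\le1.$$

*Proof.* Condition also on $\hat m$, which we may take to satisfy $|\hat m-m|\le\gamma$. By Lemma 3, $\lambda^2\mathrm{tr}M\le80c/L$ and $\lambda^2|u_y|^2\le160c/L$.

Apply Proposition 1 to $\bar\psi$ and $u_y$. By Lemma 2, its error term is at most $Ke^{3L}\exp(-L/(2576c))$. This is below $\gamma^2/8$ for small $c$, because $\gamma^2\ge e^{-8L}$.

Write $q=q(g[\psi],H[\psi])$. Since $q$ is linear in $\psi$, averaging over $\xi$ and $y$ gives

$$E_\xi\,q\le E\bar\psi(u_y)-E\bar\psi(\Delta)+\gamma^2/8.\tag{7}$$

If the step is accurate, (6) gives $\hat q\le q+\gamma^2/8$.

*Boundary step.* Here $\bar\psi(u_y)=0$ and $E\bar\psi(\Delta)\ge\gamma^2$. If the step is accurate, then $\hat q\le-3\gamma^2/4$, and $V\le9\gamma^2$ by (2) and Lemma 2. Lemma 4 gives $\Phi_{k+1}-\Phi_k\le-\beta\gamma^2/2$.

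*Data step.* Here $\bar\psi(u_y)=J(y)\le J^*+3\varepsilon$. By Jensen's inequality and Lemma 1, $E\bar\psi(\Delta)\ge\bar J(\theta)\ge J(x_k)$. If the step is accurate, then $V\le25$ by (2) and Lemma 2. Lemma 4 gives

$$e^{\Phi_{k+1}-\Phi_k}\,1\{\text{accurate}\}\le e^{\beta\varepsilon/2}\big(1+\beta q+\beta\gamma^2/8\big).$$

This also holds when the step is not accurate, since $|\beta q|\le1/2$ by (2) and (6). By (7), the expectation of the right side is at most $\exp(\beta(4\varepsilon+J^*-J(x_k)))$. The claim follows. ∎

We shall use Ville's inequality: a nonnegative supermartingale satisfies $P(\sup_kZ_k\ge t)\le EZ_0/t$.

**Theorem 1.** For $\varepsilon,\delta\in(0,1/4]$, there is an $(\varepsilon,\delta)$-learner that runs in time $\mathrm{poly}(d,R,1/\varepsilon,\log(1/\delta))$ and uses at most

$$K\,\frac{d\,(d+\log(1/\delta))}{\varepsilon^2}\,\log^3\frac{dR}{\varepsilon}$$

samples. It makes a single pass over the samples.

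*Proof.* Consider one run. Define

$$Z_k=\exp\Big(\Phi_k+\beta\sum_{j<k}D_j\Big)\,1\{\text{all steps before }k\text{ are accurate}\}.$$

Stop this process when the run ends or when $\Phi_k$ first exceeds $20dL$. By Lemma 5, the stopped process is a supermartingale, and $Z_0\le e^{10dL}$.

With probability at least $1-e^{-d}$, therefore, all steps are accurate and the stopped process stays below $e^{12dL}$. We work on this event. Let $N_k$ count the boundary steps before step $k$. Since $4\beta\varepsilon n_0\le8dL$, up to and including the stopping time we have

$$\Phi_k+\beta\sum_{j<k,\ j\text{ a data step}}(J(x_j)-J^*)+\frac{\beta\gamma^2}{2}N_k\le20dL.$$

All three terms are nonnegative. Hence $\Phi_k$ never exceeds $20dL$, and $N_k<n_1$. By Lemma 4, each $P$ is positive definite. The run thus completes its $n_0$ data steps. By convexity, its output has excess risk at most $20dL/(\beta n_0)\le20\varepsilon$.

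Now perform $\ell=\lceil d^{-1}\log(2/\delta)\rceil$ independent runs. They all fail with probability at most $\delta/2$. Return the output with the smallest empirical risk on $\lceil\varepsilon^{-2}\log(4\ell/\delta)\rceil$ fresh samples. By Hoeffding's inequality, its excess risk is at most $22\varepsilon$ with probability $1-\delta$.

Finally, $n_0=O(d^2L^3/\varepsilon^2)$. Replacing $\varepsilon$ by $\varepsilon/22$ proves the theorem. ∎

## V. Lower Bound Analysis

In this section, $C$ is the Euclidean unit ball. We consider learners that make at most $Q$ evaluations, with no limit on other computation or on the reuse of samples.

As in [5], we hide a descent direction $w$ from typical queries, and as in [17], we do so with a supremum of tangent planes. The new requirement is that the part of the risk that depends on $w$, and is visible to typical queries, must be the mean of a loss that does not depend on $w$.

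For a unit vector $w$ and $r,\alpha\in(0,1]$, define

$$\phi(z)=\sqrt{1+|z|^2},\qquad s_w(z)=r\,e^{-|z|^2/2}\,\frac{\sin(\alpha w^Tz)}{\alpha},\qquad T_w=\{z:|w^Tz|\le r|z|/8\}.$$

**Lemma 6.** There is an absolute constant $r_0\in(0,1/10]$ such that, for $r\le r_0$, there exists a convex $2$-Lipschitz function $U_w$ with

$$U_w=\phi-s_w\ge0.9\ \text{ on }T_w,\qquad U_w(w/r)\le0.7.$$

*Proof.* The function $s_w$ and its first two derivatives are bounded in norm by $Kr(1+|z|^3)e^{-|z|^2/2}$. Also, $\nabla^2\phi\succeq(1+|z|^2)^{-3/2}I$. For small $r$, therefore, $\phi-s_w$ is convex, $2$-Lipschitz and at least $0.9$.

Let $U_w$ be the supremum of the tangent planes of $\phi-s_w$ at points of $T_w$. It is convex and $2$-Lipschitz, and it agrees with $\phi-s_w$ on $T_w$.

Fix $z\in T_w$ and let $t=w^Tz$. At the point $w/r$, the tangent plane of $\phi$ at $z$ has value

$$(1+t/r)/\phi(z)\le1/\phi(z)+1/8.$$

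The tangent plane of $-s_w$ at $z$ has value at most $Kr-w^T\nabla s_w(z)/r$ there, and

$$\frac{w^T\nabla s_w(z)}{r}=e^{-|z|^2/2}\Big(\cos\alpha t-\frac{t\sin\alpha t}{\alpha}\Big)\ge e^{-|z|^2/2}(1-2t^2)\ge e^{-|z|^2/2}-r^2.$$

Further, $1/\phi(z)-e^{-|z|^2/2}\le1/2$, as is seen by treating $|z|^2\le1$, $1\le|z|^2\le3$ and $|z|^2\ge3$ separately. Thus $U_w(w/r)\le1/2+1/8+Kr\le0.7$. ∎

Now set

$$D=\min\Big(\frac{d}{\log(4Q+4)},\frac1{\varepsilon^2}\Big),\qquad r=\frac{200}{\sqrt D},\qquad\alpha=40\varepsilon r,$$

and assume that $D\ge D_0=(200/r_0)^2$. Consider the convex risks

$$J_w(\theta)=\tfrac12+10\varepsilon\,U_w(\theta/r).$$

We need three facts.

(i) Every point of $T_w\cap C$ has excess risk at least $2\varepsilon$. This follows from Lemma 6, because $T_w$ is a cone and $w\in C$.

(ii) On $C$, we have $|J_w-\frac12|+10\varepsilon|s_w(\theta/r)|\le\frac14$. Indeed, $J_w(0)=\frac12+10\varepsilon$, the Lipschitz constant of $J_w$ is $20\varepsilon/r\le1/10$, and $|s_w|\le r$.

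(iii) If $w$ is uniform on the sphere, then any $Q+1$ points chosen independently of $w$ all lie in $T_w$ with probability at least $1/2$. Indeed, the spherical cap bound $P(w_1\ge t)\le e^{-dt^2/2}$ (see [18]) limits the failure probability to $2(Q+1)e^{-dr^2/128}\le1/2$.

**Theorem 2.** If $D\ge D_0$, every $(\varepsilon,\delta)$-learner that makes at most $Q$ evaluations needs

$$n\ge\frac{D}{K\varepsilon^2}\log\frac1{4\delta}.$$

*Proof.* Let $\xi\sim N(\alpha w,I)$, and take

$$h_w(\theta,\xi)=J_w(\theta)+10\varepsilon\,s_w(\theta/r)-\tfrac14\sin(\xi^T\theta/r).$$

By (ii), $h_w\in[0,1]$. Since $E\sin(\xi^Tz)=e^{-|z|^2/2}\sin(\alpha w^Tz)$, the risk of $h_w$ is $J_w$. On $T_w$, the loss equals

$$h_0(\theta,\xi)=\tfrac12+10\varepsilon\,\phi(\theta/r)-\tfrac14\sin(\xi^T\theta/r),$$

which does not involve $w$.

Let $E_w$ be the set of samples and internal random choices for which the learner, run on the loss $h_0$, keeps all its queries and its output in $T_w$. Let $P_0$ and $P_w$ be the laws under which the samples are $N(0,I)$ and $N(\alpha w,I)$, respectively. By (iii), some $w$ has $P_0(E_w)\ge1/2$.

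On $E_w$, the run on $h_w$ is identical to the run on $h_0$, and so it fails by (i). Hence $\delta\ge P_w(E_w)$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le P_0(E_w)^2\le P_w(E_w)\int\Big(\frac{dP_0}{dP_w}\Big)^2dP_w\le\delta\,e^{n\alpha^2}.$$

The claim follows, since $\alpha^2=K\varepsilon^2/D$. ∎

The same risks show that a learner gains from inspecting the samples separately, as (3) does.

**Theorem 3.** Let $D\ge D_0$. Suppose an $(\varepsilon,\delta)$-learner accesses the data only through $Q$ evaluations of the empirical risk $n^{-1}\sum_ih(\theta,\xi_i)$. Then

$$n\ge\min\Big(\frac1{16\delta},\ \frac{D^2}{K\varepsilon^2}\log\frac1\delta\Big).$$

*Proof.* Put $\kappa=\alpha r/8=5\varepsilon r^2$. On $T_w$, we have $10\varepsilon|s_w|\le\kappa/4$. Let $\xi$ be the average of two independent signs, each with mean $\kappa$, and take

$$h_w(\theta,\xi)=J_w(\theta)+(1-\xi/\kappa)\,10\varepsilon\,s_w(\theta/r)\,1\{\theta\in T_w\}.$$

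By (ii), this loss lies in $[0,1]$, and its risk is $J_w$. The event $\sum_i\xi_i=0$ has probability

$$\binom{2n}{n}4^{-n}(1-\kappa^2)^n\ge\frac{e^{-2n\kappa^2}}{2\sqrt n}.$$

On this event, the empirical risk equals $\frac12+10\varepsilon\phi(\theta/r)$ throughout $T_w$. By (iii), we can choose $w$ so that the learner, run on this function, stays in $T_w$ with probability at least $1/2$. By (i), $\delta\ge e^{-2n\kappa^2}/(4\sqrt n)$.

If $n\le1/(16\delta)$, this gives $\sqrt\delta\ge e^{-2n\kappa^2}$, that is, $n\ge\log(1/\delta)/(4\kappa^2)$. The claim follows, since $\kappa^2=K\varepsilon^2/D^2$. ∎

**Corollary 1.** Let $\varepsilon\le d^{-1/2}$ and $\delta\le e^{-d}$, with $1/\varepsilon$ and $\log(1/\delta)$ polynomially bounded in $d$. On the unit ball, the sample complexity of polynomial-time learning is $\tilde\Theta(d\log(1/\delta)/\varepsilon^2)$. With unlimited evaluations, it is $\tilde O(\log(1/\delta)/\varepsilon^2)$.

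*Proof.* For polynomial $Q$, we have $D=\Omega(d/\log d)$. Combine Theorems 1 and 2 with (1). ∎

## VI. Conclusions

We showed that efficient learners cannot attain the statistical rate for convex risks with irregular losses. An SF algorithm with a widening term comes within a factor $\tilde O(d)$ of the rate (1) for all $\varepsilon$ and $\delta$, and this factor is necessary at high confidence. The separation uses no complexity assumption. By Theorem 2, it is already polynomial in $d$ when $\varepsilon\le d^{-1/2}$ and $\delta=\exp(-d^a)$ for any fixed $a>0$.

Two cases are not settled here. For constant $\delta$, we improve $\tilde O(d^3/\varepsilon^2)$ to $\tilde O(d^2/\varepsilon^2)$, but we do not know whether $\tilde O(d/\varepsilon^2)$ is attainable in polynomial time. For $\varepsilon\gg d^{-1/2}$, our upper and lower bounds do not match.
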